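# THE LIMITS OF CONNECTEDNESS IN LINEAR MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Yu and Zeleny proved that the adjacency graph of the nondominated extreme points of a linear multiobjective problem is connected. We show how little can be added to this theorem. Every connected graph occurs, if degeneracy and enough objectives are allowed.*

*For nondegenerate problems with two objectives on a combinatorial n-cube, the diameter of the graph can be* $\Omega(2^n/n^6)$*. It can remain exponential when* $\delta n$ *pivots are permitted between successive nondominated points, for any fixed* $\delta<1/2$*. On cubes the constant* $1/2$ *is best possible.*

*Deciding distances in the graph is PSPACE-complete, already for these problems.*

## 1. INTRODUCTION

The Multicriteria Simplex Method of Yu and Zeleny (Ref. 1) explores a graph $\Gamma$ whose vertices are the nondominated extreme points. Two of them are joined whenever they are adjacent in the feasible polytope, *even if the edge between them is dominated* (Remark 5.4 of Ref. 1). The method works because $\Gamma$ is connected. We ask whether $\Gamma$ has further structure, whether it contains short paths, and whether their length can be computed.

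Related topological results include the connectedness of efficient bases (Ref. 2) and the contractibility of the efficient set (Ref. 3). Two objectives can already produce exponentially many nondominated extreme points (Ref. 4-6), and there are polytopes on which all parametric paths between two given vertices are exponentially long (Ref. 7, 8).

These bounds concern paths along edges that are optimal for some weight, and they do not bound distances in $\Gamma$. For instance, when all vertices of an $n$-cube are nondominated, $\Gamma$ has diameter $n$. As to complexity, finding shortest monotone paths on simple polytopes is NP-hard (Ref. 9), and predicting the run of Dantzig's rule is PSPACE-complete (Ref. 10). We know of no earlier results of either kind for $\Gamma$.

Several of our tools are borrowed. The cubes are deformed products (Ref. 6), and the simulation of gates by linear programs goes back to Ref. 11. Paths in a cube that never come close to themselves are known as snakes and circuit codes (Ref. 12, 13). Our task is to obtain similar paths from two linear objectives. For this we use periodic quantization of random linear forms (Ref. 14) and a net argument from compressed sensing (Ref. 15).

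We now fix the notation. A *problem* consists of a nonempty compact set $X=\{x\in R^n \mid Ax\le b,\ x\ge 0\}$ and an $l\times n$ matrix $C$, whose rows are to be maximized. A point $x\in X$ is *nondominated* if no $x'\in X$ has $Cx'\ge Cx$ and $Cx'\ne Cx$. The set of nondominated extreme points is $N_{ex}$.

A two-objective problem is *free of ties* if, for each $\lambda>0$, at most two extreme points maximize $\lambda Cx$. We write $\|\cdot\|$ for the maximum norm and $z^+$ for $\max(z,0)$. Logarithms are to base 2.

The following known facts will be used throughout (Theorems 1.1 and 5.3 of Ref. 1).

**Theorem 1.1.**

(i) A point is nondominated if and only if it maximizes $\lambda Cx$ over $X$ for some $\lambda>0$.

(ii) The graph $\Gamma$ is connected.

## 2. THE GRAPHS THAT OCCUR

In this section problems may be degenerate.

**Theorem 2.1.** Let $l\ge2$, and let $G$ be a graph with at least two vertices and a spanning tree having at most $l$ leaves. Then $G$ is the graph $\Gamma$ of a problem with $l$ objectives and $l+4$ variables. If $l=2$, four variables suffice and the problem is free of ties.

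*Proof.* Number the vertices $1,\dots,\nu$. Let $d$ denote distance in the tree, and list its leaves as $a_1,\dots,a_l$, with repetitions if necessary. Put

$$p(v)=\big(-d(v,a_1)^2,\dots,-d(v,a_l)^2,\ v,\ v^2,\ v^3,\ v^4\big),$$

and let $C$ select the first $l$ coordinates. Along a path $v_0,\dots,v_s$ of the tree, $d(v_j,a_i)$ has the form $|j-j_0|+c$ with $c\ge0$. Its square is strictly convex in $j$. Hence for $s\ge2$ we have, in every coordinate,

$$Cp(v_0)+Cp(v_s)<Cp(v_1)+Cp(v_{s-1}).\tag{1}$$

Let $\bar p$ be the centroid of the $p(v)$. For each pair of distinct vertices $v,w$ not adjacent in $G$, let $m_{vw}$ be the midpoint of $p(v)$ and $p(w)$, and put $q_{vw}=m_{vw}+\varepsilon(m_{vw}-\bar p)$. Let $X$ be the convex hull of all $p(v)$ and $q_{vw}$. A translation puts it in the nonnegative orthant. By (1), for small $\varepsilon>0$ each $q_{vw}$ is worse in every objective than some point of $X$.

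Each $v$ lies on the path between two distinct leaves $a_i,a_j$. Take $\lambda_i=d(v,a_j)$, $\lambda_j=d(v,a_i)$, and all other weights zero. Then $p(v)$ is the unique maximizer of $\lambda Cx$. Thus $N_{ex}$ consists of the points $p(v)$.

Let $vw$ be an edge of $G$. The polynomial $-(z-v)^2(z-w)^2$ defines an affine function of the last four coordinates. It vanishes at $p(v)$ and $p(w)$, and it is negative at the other points $p$. It is therefore negative at all the midpoints $m$ and, for small $\varepsilon$, at all the points $q$. So $p(v)$ and $p(w)$ are adjacent.

If $vw$ is not an edge, then $m_{vw}$ is a convex combination of $q_{vw}$ and all $\nu\ge3$ points $p$, with positive coefficients. It therefore lies on no edge of $X$. This proves $\Gamma=G$.

By (1), at most two extreme points are optimal for any $\lambda>0$. If $l=2$, number the vertices along the tree, which is a path. The first two coordinates are then affine functions of the others and can be dropped. Q.E.D.

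**Theorem 2.2.**

(i) In a problem with $l$ objectives and $|N_{ex}|\ge3$, at most $l$ vertices of $\Gamma$ have degree one.

(ii) If $l=2$ and the problem is free of ties, then $\Gamma$ has a Hamiltonian path.

*Proof.* (i) Let $x$ have the single neighbor $x'$, and put $e=C(x-x')$. Let $W$ be the set of positive weights for which $x$ is optimal. For $\lambda\in W$ the optimal face is $\{x\}$ or $[x,x']$.

If $e=0$, then $W$ is both open and closed in the positive orthant, which gives $N_{ex}=\{x,x'\}$. Hence $e\neq0$. Moving a point of $W$ slightly in the direction $e$, we see that $W$ meets the convex set $U=\{\lambda>0\mid\lambda e>0\}$.

On $W\cap U$ the point $x$ is the unique optimum. So $W\cap U$ is open and closed in $U$, and equals $U$. Some $e_i$ is positive, and $x$ is then the unique optimum for all positive weights near the $i$th unit vector. No index $i$ can serve two different points $x$.

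(ii) Consider the optimal value for the weights $(\mu,1-\mu)$, $0<\mu<1$. If it has no breakpoint, $N_{ex}$ is one point or two adjacent points. At a breakpoint, the optimal extreme points include those of the two neighboring open intervals, which form disjoint sets. So each interval has a single optimal point, and consecutive ones are adjacent. These points list $N_{ex}$ without repetition. Q.E.D.

REMARK 2.1. The graphs $\Gamma$ are thus exactly the connected graphs. With two objectives and no ties they are exactly the graphs with a Hamiltonian path. A tree occurs with $l\ge2$ objectives if and only if it has at most $l$ leaves.

## 3. RECURRENCES AND PROBLEMS ON CUBES

The problems of Section 2 may be as large as their graphs. We now derive a method that produces large graphs from small problems.

A *recurrence* of length $n$ is a list of *terms*

$$u_j(t)=\alpha_j+\beta_jt+\sum_{i<j}\omega_{ji}|u_i(t)|,\qquad j=1,\dots,n,\quad -1\le t\le1,\tag{2}$$

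with rational coefficients. We may also use $u_i$ and $u_i^+$, $i<j$, on the right, since substitution removes them. A *pattern at* $t$ is a vector $\sigma\in\{-1,1\}^n$ with $\sigma_ju_j(t)\ge0$ for all $j$.

Associate with (2) the polytope

$$Q=\{x\mid |x_i|\le h_i(x),\ i=1,\dots,n\},\qquad h_i(x)=\kappa_i+\sum_{j>i}\omega_{ji}x_j.\tag{3}$$

Here $\kappa_n,\dots,\kappa_1$ are defined in turn by $\kappa_i=1+2\sum_{j>i}|\omega_{ji}|\kappa_j$. By descending induction, the constraints with index greater than $i$ imply $1\le h_i\le2\kappa_i$. The two constraints with index $i$ are therefore never tight together.

It follows that $Q$ is a combinatorial cube. It has one extreme point for each sign vector $\sigma$, given by $x_i=\sigma_ih_i(x)$. We identify this point with $\sigma$. Distance in the graph of $Q$ is then Hamming distance. In the variables $x_i+h_i(x)\ge0$, the polytope has the form required in Section 1, with $n$ further constraints, and it is nondegenerate.

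Take the objectives $C^1=\alpha+\beta$ and $C^2=\alpha-\beta$. Their convex combinations are the vectors $\alpha+t\beta$. From (2) and (3),

$$(\alpha+t\beta)x=\sum_i\kappa_i|u_i(t)|-\sum_i\big(|u_i(t)|h_i(x)-u_i(t)x_i\big).\tag{4}$$

Each summand of the last sum is nonnegative on $Q$. Hence *the extreme points optimal at $t$ are precisely the patterns at $t$.*

By a *cube problem* we mean a nondegenerate two-objective problem, free of ties, whose feasible set is a combinatorial cube. It remains to remove the ties.

**Theorem 3.1.** From a recurrence of length $n$ one can compute in polynomial time a cube problem with $n$ variables such that

(i) every point of $N_{ex}$ is a pattern at some $t\in[-1,1]$;

(ii) for every $t\in[-1,1]$, some pattern at $t$ belongs to $N_{ex}$.

*Proof.* Let $F$ consist of $\pm1$, the breakpoints of the optimal value of (4), and the midpoints between consecutive such points. Let $\gamma$ be the least positive amount by which an extreme point falls short of the optimum at a point of $F$, or $1$ if there is none.

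Add $\varepsilon^i$ to the $i$th entry of $C^1$ and $\varepsilon^{(n+1)i}$ to that of $C^2$. Choose $\varepsilon>0$ so small that both objectives change by less than $\gamma/2$ on $Q$.

An extreme point optimal at $t$ for the new objectives falls short by less than $\gamma$ for the old ones. Its shortfall is affine between consecutive points of $F$. The shortfall is therefore less than $\gamma$, and hence zero, at a point of $F$. This gives (i).

For $t\in F$, all the new optimal extreme points are patterns at $t$, and one of them is nondominated. Every $t$ has the same patterns as some point of $F$. This gives (ii).

If three extreme points $x,x',x''$ tie, then $\det[C(x'-x),\,C(x''-x)]=0$. This determinant is a polynomial in $\varepsilon$. For $1\le i,j\le n$, its coefficient of $\varepsilon^{i+(n+1)j}$ is the minor of $[x'-x,\ x''-x]$ in rows $i,j$. Three extreme points are never collinear, so the polynomial is nonzero. Small $\varepsilon$ therefore leaves no ties.

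Finally, all extreme points, all points of $F$ and all coefficients of these polynomials have size polynomial in the input size $L$. By Cauchy's bound on roots, $\varepsilon=2^{-P(L)}$ is small enough for a fixed polynomial $P$. Q.E.D.

Our recurrences are built from the tent map $T(z)=2|z|-1$. The *chain* of length $r$ with input $z$ is the list $z,T(z),\dots,T^{r-1}(z)$. The following properties are immediate by induction on $r$.

(a) The zeros of its terms divide $[-1,1]$ into $2^r$ closed *cells* of length $2^{1-r}$. The map $T^r$ takes each cell affinely onto $[-1,1]$.

(b) The cells correspond one-to-one to the *words* in $\{-1,1\}^r$. A word is a pattern of the chain at $z\in[-1,1]$ exactly when its cell contains $z$. Words of consecutive cells differ in one place.

(c) If $z$ is uniformly distributed on $[-1,1]$, so is every term.

**An Example.** The chain of length 2 with input $t$ gives

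$$|x_2|\le1,\qquad |x_1|\le5+2x_2,\qquad Cx=(x_1-x_2,\ -x_1-x_2).$$

The four extreme points have the outcomes $(6,-8)$, $(4,-2)$, $(-2,4)$ and $(-8,6)$, all nondominated. The first and the last are joined by an edge whose midpoint has the dominated outcome $(-1,-1)$. This edge is a shortcut in $\Gamma$. We must eliminate such shortcuts.

## 4. AN EXPLICIT PROBLEM OF LARGE DIAMETER

A *$k$-walk* is a sequence in $N_{ex}$ whose consecutive members are at distance at most $k$ in the graph of $X$. Let $\Delta(n,k)$ be the least number such that, in every cube problem with $n$ variables, any two points of $N_{ex}$ are joined by a $k$-walk with at most that many steps. Thus $\Delta(n,1)$ is the largest diameter of $\Gamma$ among these problems.

Consider a recurrence that begins with the chain $v(t)=(v_1(t),\dots,v_r(t))$ with input $t$. Put $\eta=1/(2r)$, and call $t$ *good* if $|v_j(t)|\ge\eta$ for all $j$. By (c), the good points fill at least half of $[-1,1]$. So at least $2^{r-1}$ cells contain good points.

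We call the recurrence *$k$-secure* if the following holds. Whenever a pattern at $t$ and a pattern at $t'$ differ in at most $k$ places, the interval between $t$ and $t'$ contains good points of at most one cell.

**Lemma 4.1.** If there is a $k$-secure recurrence of length at most $n$, then $\Delta(n,k)\ge2^{r-1}$.

*Proof.* Pad the recurrence with terms equal to 1 and apply Theorem 3.1. There are nondominated patterns at $-1$ and at $1$. The members of a $k$-walk between them are patterns at points $-1=t_0,t_1,\dots,t_L=1$. The $L$ intervals between consecutive $t_i$ cover $[-1,1]$, and each contains good points of at most one cell. Q.E.D.

**Lemma 4.2.** If $\|v(t)-v(t')\|<\eta$, then the interval between $t$ and $t'$ contains good points of at most one cell.

*Proof.* Let $t''$ be a good point of the interval. Suppose that $v_j(t'')$ lies between $v_j(t)$ and $v_j(t')$, as it does for $j=1$. Since $|v_j(t'')|\ge\eta$, the three numbers are nonzero and have the same sign. The map $T$ is monotone on each side of zero, so $v_{j+1}(t'')$ lies between $v_{j+1}(t)$ and $v_{j+1}(t')$. By induction, the cell of $t''$ is the only cell containing $t$. Q.E.D.

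Now let $r$ be even, and let $w$ be the least integer with $2^w>6r(r+1)$. Let $E_r$ be the recurrence consisting of $v_1,\dots,v_r$ and three chains of length $w$, with the inputs

$$v_{r+1}:=T(v_r),\qquad \frac1r\sum_{j\le r,\ j\text{ even}}v_j,\qquad \frac1r\sum_{j\le r,\ j\text{ odd}}v_j.\tag{5}$$

**Theorem 4.1.** The recurrence $E_r$ is 1-secure. Consequently $\Delta(n,1)=\Omega(2^n/n^6)$.

*Proof.* Let patterns at $t$ and $t'$ differ in at most one place. If their first $r$ signs agree, then $t$ and $t'$ lie in one cell, and we are done.

Otherwise they differ only in a place $j\le r$. Each input in (5) then changes by at most $\gamma=2^{1-w}$ between $t$ and $t'$. Put $d_i=v_i(t)-v_i(t')$. For every $i\le r$ at which the signs agree,

$$|d_{i+1}|=2|d_i|.\tag{6}$$

Hence $\sum_{j<i\le r}|d_i|\le|d_{r+1}|\le\gamma$, while $|d_i|=2^{i-j}|d_j|$ for $i\le j$. The sum in (5) that contains $v_j$ gives

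$$r\gamma\ \ge\ |d_j|\left(1-\tfrac14-\tfrac1{16}-\cdots\right)-\gamma=\tfrac23|d_j|-\gamma .$$

Thus every $|d_i|$ is at most $3(r+1)2^{-w}<\eta$, and Lemma 4.2 applies. The length of $E_r$ is $r+6\log r+O(1)$, so Lemma 4.1 gives the bound. Q.E.D.

REMARK 4.1. The cube has $2^n$ extreme points and diameter $n$. Yet every pivot rule that stays in $N_{ex}$ must visit a fraction $\Omega(n^{-6})$ of all extreme points to get from one given point to another.

REMARK 4.2. No term of $E_r$ vanishes at $t=-1/3$. This is a fixed point of $T$, and the two averages in (5) equal $-1/6$, whose orbit continues $-2/3,\ 1/3,\ -1/3$.

## 5. PATHS THROUGH DOMINATED POINTS

One might hope that short excursions through dominated points would restore short paths. We first give an upper bound. Let $M(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$. Let $V(n,j)=\sum_{i\le j}\binom ni$.

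**Theorem 5.1.** We have

$$\Delta(n,k)\le2M(n,k+1)-1<2^{n+1}/V(n,\lfloor k/2\rfloor).$$

If $k\ge\lfloor n/2\rfloor$ and $k\ge1$, then $\Delta(n,k)\le2n+1$.

*Proof.* By Theorem 1.1, $k$-walks exist for every $k\ge1$. In a shortest one, the members in even positions are at mutual distance at least $k+1$. This gives the first inequality, and the second is the sphere-packing bound.

If $k+1>n/2$, these members are sign vectors with pairwise negative inner products. There are at most $n+1$ such vectors in $R^n$. Q.E.D.

For the lower bounds we replace the three inputs (5) by random ones.

**Lemma 5.1.** Let $p,B,w$ be positive integers and $0<\theta\le1$. Put

$$\rho=\theta2^{-w}/(2p),\qquad s=\lceil\log(4+2p/\theta)\rceil .$$

Consider a finite list of triples $(f,f',j)$, where $f,f'\in[-1,1]^p$, $\|f-f'\|\ge\theta$, and $j\ge0$ is an integer. Suppose that

$$\sum_{(f,f',j)}2^{B-Bw}\,V(Bw,\,j+2B)<1.\tag{7}$$

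Then there are $B$ chains of length $s+w$, whose inputs are affine functions of $y\in[-1,1]^p$ with coefficients of $O(s+w)$ bits, having the following property. For each triple and all $y,y'$ with $\|y-f\|\le\rho$ and $\|y'-f'\|\le\rho$, any patterns of these chains at $y$ and at $y'$ differ in more than $j$ places.

*Proof.* Independently for each chain, choose $g$ uniformly in $[-2/\theta,2/\theta]^p$ and $c$ uniformly in $[0,4]$. Give the chain the input $2^{-s}(gy+c)$, which lies in $[-1,1]$. Since $s\ge2$, its last $w$ terms form a chain with input $\psi(gy+c)$, where

$$\psi(z)=1-\operatorname{dist}(z,4\mathbb Z).$$

Fix a triple. One summand of $g(f-f')$ is uniform on an interval of length at least 4. So modulo 4 the density of $g(f-f')$ is at most twice the uniform density. Given $g$, the number $gf+c$ is uniform modulo 4. Hence the pair $(gf+c,\ gf'+c)$ modulo 4 also has at most twice the uniform density.

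Each pair of words of length $w$ therefore occurs at $(f,f')$ with probability at most $2\cdot4^{-w}$. Over all $B$ chains, the probability that the words differ in at most $j+2B$ places is at most the corresponding term of (7). So some choice avoids this event for every triple.

Replacing $f$ by $y$ changes $gf+c$ by at most $2^{-w}$. Rounding $g$ and $c$ toward zero, to multiples of $2^{-w-s}$, changes it by less than $2^{-w}$. The total is less than the length of a cell. By (b), each of the $2B$ words changes in at most one place. Q.E.D.

Let $H$ denote the binary entropy function.

**Theorem 5.2.**

(i) For each fixed $\delta$ with $0<\delta<1/2$,
$$\Delta(n,\lfloor\delta n\rfloor)\ \ge\ 2^{(1-H(\delta))n/2-o(n)}.$$

(ii) There is a constant $c$ such that $\Delta(n,k)\ge2^{\,n-ck\log n}$ for all $n\ge2$ and $k\ge1$.

In both cases the problems have rational data of size polynomial in $n$.

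*Proof.* (i) Fix $R$ with $0<R<(1-H(\delta))/2$, and put $r=\lfloor Rn\rfloor$ and $k=\lfloor\delta n\rfloor$. We apply Lemma 5.1 to $y=v(t)$, with

$$p=r,\qquad\theta=\eta/2,\qquad w=\lceil\sqrt n\rceil,\qquad B=\lfloor(n-r)/(s+w)\rfloor .$$

Then $s=O(\log n)$, $B=O(\sqrt n)$, $Bw=n-r-o(n)$ and $1/\rho=2^{o(n)}$.

On each cell $v$ is affine and varies by at most 1. So we can choose $\lceil1/\rho\rceil$ sample points in each cell, at which $v$ approximates all its values on that cell within $\rho$.

List the triple $(v(z),v(z'),k-i)$ for every pair of samples $z,z'$ such that $\|v(z)-v(z')\|\ge\theta$ and the words of their cells differ in $i\le k$ places. The sum in (7) is at most

$$\lceil1/\rho\rceil^2\,2^{r+B-Bw}\sum_{i\le k}\binom riV(Bw,k-i+2B)\ \le\ 2^{2r-n+o(n)}\,V(n,k+2B).$$

The right side is $2^{(2R-1+H(\delta))n+o(n)}$, which is less than 1 for large $n$. Append the chains of Lemma 5.1 to $v$.

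Suppose that patterns at $t$ and $t'$ differ in at most $k$ places, $i$ of them among the first $r$. If $\|v(t)-v(t')\|\ge\eta$, the corresponding samples give a listed triple, because $2\rho\le\eta/2$. The appended chains then differ in more than $k-i$ places, a contradiction. By Lemma 4.2 the recurrence is $k$-secure, and Lemma 4.1 gives (i).

(ii) By enlarging $c$ we may assume that $n$ is large and $k<n$. Let $r\le n$. We first compress $v(t)$ to $O(k)$ numbers.

Call a vector a *spike* if it is supported on an interval of indices, along which the absolute values double at each step and do not exceed 2. Suppose that the first $r$ signs of patterns at $t$ and $t'$ differ in at most $k$ places. By (6), $d=v(t)-v(t')$ is a sum of at most $k+1$ spikes.

A spike is determined within $n^{-4}$ in the $\ell_1$ norm by three data: its interval, its last absolute value to accuracy $n^{-5}$, and the signs of its last $\lceil5\log n\rceil+1$ entries. Hence there is a set of $n^{O(k)}$ vectors $\tilde d$ that approximates every such $d$ within $n^{-3}$ in the $\ell_1$ norm. If $\|d\|\ge\eta$, then $\|\tilde d\|\ge1/(4n)$.

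For such a $\tilde d$ and a uniformly random row $\varphi\in[-1,1]^r$, the probability that $|\varphi\tilde d|<2n^{-2}$ is at most $8/n$. So there is a matrix $\Phi$ with $p=O(k)$ rows for which $\|\Phi\tilde d\|\ge2n^{-2}$ holds for all these $\tilde d$.

Round the entries of $\Phi$ to multiples of $n^{-4}$, and put $y(t)=\Phi v(t)/n\in[-1,1]^p$. For $t,t'$ as above we obtain

$$\|v(t)-v(t')\|\ge\eta\quad\Longrightarrow\quad\|y(t)-y(t')\|\ge n^{-3}.\tag{8}$$

Apply Lemma 5.1 with $\theta=n^{-3}/2$ and $w=\lceil\log n\rceil$. Take a grid of mesh at most $\rho$ in $[-1,1]^p$, and list $(f,f',k)$ for all grid points with $\|f-f'\|\ge\theta$. There are $n^{O(k)}$ triples.

For $B\ge k$ we have $V(Bw,k+2B)\le w^{3B}$. So each term of (7) is at most $(2w^3/2^w)^B\le n^{-B/2}$. Thus (7) holds with some $B=O(k)$.

By (8) and Lemma 4.2, appending these chains to $v$ gives a $k$-secure recurrence. They contain $B(s+w)=O(k\log n)$ terms, and this number can be fixed independently of $r$. Take $r=n-B(s+w)$ and apply Lemma 4.1. If this $r$ is not positive, the assertion is trivial. Q.E.D.

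REMARK 5.1. On cubes the threshold is therefore $n/2$. With $\lfloor n/2\rfloor$ pivots allowed per step, $2n+1$ steps always suffice. With $(1/2-\varepsilon)n$ pivots, for fixed $\varepsilon>0$, exponentially many steps may be needed. The two theorems also give

$$\log\Delta(n,k)=n-\Theta(k\log n)\qquad\text{for }2\le k\le n^{1-\varepsilon}.$$

## 6. THE COMPLEXITY OF DISTANCES

We use the following theorem of Gopalan, Kolaitis, Maneva and Papadimitriou (Ref. 16). *Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether one can be changed into the other, one variable at a time, through satisfying assignments.*

**Theorem 6.1.** Given a problem with rational data, two points of $N_{ex}$, and an integer $K$ in binary, it is PSPACE-complete to decide whether their distance in $\Gamma$ is at most $K$. For each fixed $\varepsilon\in(0,1)$, it is PSPACE-hard even to distinguish distance at most $2^{n^\varepsilon}$ from distance at least $2^{n-n^\varepsilon}$ in cube problems with $n$ variables.

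*Proof.* A path can be guessed one extreme point at a time. Adjacency is a rank condition, and nondominance is tested by a linear program (Theorem 4.2 of Ref. 1). By Savitch's theorem the problem is in PSPACE.

Now take a formula with $q$ variables and $h$ clauses. We write assignments as sign vectors and call the satisfying ones *solutions*. Form a recurrence with five parts.

1. The chain $a_1,\dots,a_q$ with input $t$. Its signs will be called the *address*.
2. The recurrence $E_r$, with $\tau=T(a_q)$ in place of $t$.
3. For each clause, a term $g=1-2^{q+2}\sum(\pm a_j)^+$. The sum runs over the literals of the clause, with a minus sign for negated variables.
4. The *flag* $f=\tfrac12-\sum g^+$, summed over the clauses.
5. A chain of length $q$ with input $t+6f^+$.

Apply Theorem 3.1. The number of variables is $n=r+O(\log r)+2q+h+1$.

For a solution $x$, let $t_x$ be the point of its address cell at which $\tau=-1/3$. There each $a_j$ is a nonzero multiple of $2^{-q}/3$. Hence every $g$ is negative, $f=1/2$, and all terms of part 5 are positive. By Remark 4.2, no term vanishes.

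The unique pattern at $t_x$ therefore belongs to $N_{ex}$, and its signs outside the address do not depend on $x$. We ask for the distance between the patterns obtained in this way from the two given solutions. If these are connected through solutions, the distance is less than $2^q$.

Suppose that they are not connected, and consider any path in $\Gamma$ between the two patterns. For each member choose a point $t$ at which it is a pattern. The sign of its flag has two consequences.

- If the sign is positive, the address is a solution. Indeed a violated clause would give $g=1$ and $f<0$.
- If the sign is negative, part 5 has input $t$.

Call a step of the path a *jump* if it changes the address while the flag sign is positive. A jump joins the addresses of adjacent solutions.

In any other step, the two values of $t$ lie in a common address cell. This is clear if the address does not change. If it does, the flag sign is negative and the word of part 5 stays the same, so (b) applies to that chain.

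Cut the path at its jumps. Each piece begins and ends with a solution as address. For some piece these two solutions lie in different components. By (b), their cells are neither equal nor consecutive, so an entire address cell $I$ lies between them.

The steps of this piece whose intervals lie in $I$ must cover $I$. The function $\tau$ maps $I$ affinely onto $[-1,1]$, and each step changes at most one sign of part 2. Since $E_r$ is 1-secure, there are at least $2^{r-1}$ such steps.

Finally, take for $r$ a sufficiently large even number of order $(q+h)^{2/\varepsilon}$. Then $q\le n^\varepsilon$ and $r-1\ge n-n^\varepsilon$. Q.E.D.

## 7. CONCLUSIONS

Connectedness is the only restriction on the graph of nondominated extreme points when degeneracy and any number of objectives are allowed. Even for nondegenerate problems with two objectives, it does not imply short paths, and distances are PSPACE-hard to approximate. These bounds apply to methods that travel between nondominated points while seldom leaving $N_{ex}$. They say nothing against the cost per point of listing all of $N_{ex}$.

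We have not determined the exact exponent in Theorem 5.2 (i). Ours is half the Gilbert-Varshamov rate $1-H(\delta)$. By Theorem 5.1, an exponent more than twice as large would yield binary codes above that rate. We also leave open whether the factor $n^6$ in Theorem 4.1 can be replaced by a constant.

## REFERENCES

[1] YU P. L. and ZELENY M., "The Techniques of Linear Multiobjective Programming", *R.A.I.R.O.*, Vol. 8, V-3, 1974, pp. 51-71.

[2] ISERMANN H., "The Enumeration of the Set of All Efficient Solutions for a Linear Multiple Objective Program", *Operational Research Quarterly*, Vol. 28, 1977, pp. 711-725.

[3] PELEG B., "Topological Properties of the Efficient Point Set", *Proc. Amer. Math. Soc.*, Vol. 35, 1972, pp. 531-536.

[4] MURTY K. G., "Computational Complexity of Parametric Linear Programming", *Mathematical Programming*, Vol. 19, 1980, pp. 213-219.

[5] GOLDFARB D., "On the Complexity of the Simplex Method", in *Advances in Optimization and Numerical Analysis*, Kluwer, 1994, pp. 25-38.

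[6] AMENTA N. and ZIEGLER G. M., "Deformed Products and Maximal Shadows of Polytopes", *Contemporary Mathematics*, Vol. 223, 1999, pp. 57-90.

[7] BLACK A. E., "Exponential Lower Bounds for Many Pivot Rules for the Simplex Method", arXiv:2403.04886, 2024.

[8] BLACK A. E. and XUE L., "Any Proof of Polynomial Hirsch Must be Completely Incoherent", arXiv:2607.11628, 2026.

[9] BLACK A. E. and STEINER R., "Finding Short Paths on Simple Polytopes", arXiv:2603.05482, 2026.

[10] FEARNLEY J. and SAVANI R., "The Complexity of the Simplex Method", *Proc. 47th ACM Symposium on Theory of Computing*, 2015, pp. 201-208.

[11] DOBKIN D., LIPTON R. J. and REISS S., "Linear Programming is Log-Space Hard for P", *Information Processing Letters*, Vol. 8, 1979, pp. 96-97.

[12] KAUTZ W. H., "Unit-Distance Error-Checking Codes", *IRE Trans. Electronic Computers*, Vol. 7, 1958, pp. 179-180.

[13] KLEE V., "A Method for Constructing Circuit Codes", *Journal of the ACM*, Vol. 14, 1967, pp. 520-528.

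[14] BOUFOUNOS P. T., "Universal Rate-Efficient Scalar Quantization", *IEEE Trans. Information Theory*, Vol. 58, 2012, pp. 1861-1872.

[15] BARANIUK R., DAVENPORT M., DEVORE R. and WAKIN M., "A Simple Proof of the Restricted Isometry Property for Random Matrices", *Constructive Approximation*, Vol. 28, 2008, pp. 253-263.

[16] GOPALAN P., KOLAITIS P. G., MANEVA E. and PAPADIMITRIOU C. H., "The Connectivity of Boolean Satisfiability: Computational and Structural Dichotomies", *SIAM Journal on Computing*, Vol. 38, 2009, pp. 2330-2355.
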